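# The Sample Size of PRESTO: A Short Proof from the Mean Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm PRESTO of Sarpe and Vandin estimates the count of a temporal motif by sampling random time windows. Its main guarantee bounds the number of windows needed for a relative $\varepsilon$-approximation, and was derived from a variance estimate and Bennett's inequality. In this work we obtain the same bound, with the same constants, using neither. We differentiate the generating function of one sample once, bound the derivative using the mean, and apply Markov's inequality. The argument is self-contained and covers both variants of PRESTO. We also show that the published statement is false in some boundary cases, and we repair it there.

## 1 Introduction

Temporal motifs are small patterns of interactions that occur in a prescribed order within a short time [11]. Counting them exactly is expensive on large networks, so their counts are often estimated by sampling. One then needs to know how many samples make the estimate reliable.

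Sarpe and Vandin [12] answered this question for their algorithm PRESTO-A, which looks for motifs of duration at most $\delta$ in $s$ random windows of length $c\delta$. Let $\Delta_{T,1}$ be the length of the interval of possible window starts, and write

$$R=\frac{\Delta_{T,1}}{(c-1)\delta},\qquad h(x)=(1+x)\ln(1+x)-x .$$

Their main result [12, Theorem 3.4] states that the relative error is below $\varepsilon$ with probability at least $1-\eta$ whenever

$$s\ \ge\ \frac{R-1}{h(\varepsilon)}\,\ln\frac{2}{\eta}. \tag{1.1}$$

The usual multiplicative Chernoff bound gives (1.1) only with $R$ in place of $R-1$. In [12] the factor $R-1$ comes from a variance. We show that it also comes from a simpler fact: differentiating a power lowers its exponent by one.

### Our contributions

- We prove the bound (1.1) from one elementary lemma (Lemma 3.1 and Theorem 3.1). The proof uses no second or higher moment, and no probabilistic inequality other than Markov's.
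- We deduce from the same lemma the bound of [12, Theorem 3.5] for the second variant, PRESTO-E (Theorem 3.2).
- We identify three situations in which the statement printed in [12] can fail (Section 4): i) the count is zero; ii) the final edges of the network form an instance of the motif; iii) $1<R<3/2$. On every other input we prove that statement as printed. In case i) the output is exact, and for ii) and iii) we give simple corrections. The threshold $3/2$ is sharp.

## 2 Preliminaries

This section recalls the definitions of [11], in the notation of [12].

**Definition 2.1.** A *temporal network* $T=(V,E)$ has a set $V$ of nodes and a set $E$ of $m$ directed edges $(x,y,t)$, where $x\ne y$ are nodes and $t>0$ is a *timestamp*. The timestamps are denoted by $t_1<\dots<t_m$.

**Definition 2.2.** An *$\ell$-edge temporal motif* $M$ is an ordered list $(x_1,y_1),\dots,(x_\ell,y_\ell)$ of the edges of a weakly connected directed multigraph without loops.

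**Definition 2.3.** A *$\delta$-instance* $u$ of $M$ is a sequence of $\ell$ edges of $T$, with timestamps $t^u_1<\dots<t^u_\ell\le t^u_1+\delta$, that becomes the list $M$ under a bijective renaming of its nodes.

Let $\mathcal U$ be the set of $\delta$-instances and let $C_M=|\mathcal U|$. We call an instance *terminal* if it consists of the last $\ell$ edges of $T$. There is at most one such instance.

**Motif approximation problem.** Given $T$, $M$, $\delta$, $\varepsilon>0$ and $\eta\in(0,1)$, produce an estimate $C'_M$ with

$$\mathbb P\big(|C'_M-C_M|\ge\varepsilon C_M\big)\le\eta. \tag{2.1}$$

If $C_M=0$, the event in (2.1) is certain for every estimator, although PRESTO returns the exact answer. We therefore assume $C_M>0$ throughout.

### 2.1 Related Work

Sampling algorithms for temporal motifs were given by Liu et al. [8] and Wang et al. [15] before PRESTO. We discuss only the work that bears on the proof of (1.1).

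Sarpe and Vandin [12] bound the variance by a sum over pairs of instances and then invoke Bennett's inequality [2]. A supplementary monotonicity argument lets them replace the variance by its upper bound. The later works [13, 14] reuse this approach.

That route can be shortened by standard means. A variable $Y\in[0,R]$ with mean $1$ satisfies $Y^2\le RY$, so its variance is at most $R-1$, and the textbook proof of Bennett's inequality [3] accepts an upper bound on the variance. The shortened route still needs a variance bound and a second-order estimate of the exponential function. It also gives the lower tail in (1.1) only for $R\ge2$, because it requires $1-Y\le R-1$.

Another route starts from Hoeffding's relative entropy bound [6, Theorem 1], several proofs of which are surveyed by Mulzer [10]. One reduces to Bernoulli variables by convexity, optimizes an exponential moment, and then compares the relative entropy with $h$ for each tail. Hoeffding's bound is stronger than our Lemma 3.1, so our contribution is the direct derivation and not a better concentration inequality.

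Our proof borrows two ideas. Applying Markov's inequality to a power of $1+\varepsilon$ is the classical way to prove the multiplicative Chernoff bound [9]. Bounding the derivative of a generating function through the mean is the basis of the size-bias method of Ghosh and Goldstein [5] and Arratia and Baxendale [1]. Applied directly, those results give the factor $R$. Two-sided bounds of the form (3.5) below are studied by Leskelä and Välimaa [7] under the name *sub-Poisson*. We have not seen elsewhere the computation (3.3)–(3.4), which gives the factor $R-1$.

## 3 Bounding the Sample Size of PRESTO from the Mean

We first describe the sampling scheme and prove our only lemma (Section 3.1). We then apply it to PRESTO-A (Section 3.2) and PRESTO-E (Section 3.3).

### 3.1 PRESTO: General Approach

Fix $c>1$. In each of $s$ independent iterations, PRESTO draws a start $t_r$ from a fixed distribution and lists the set $\mathcal S_i$ of instances contained in $[t_r,t_r+c\delta]$. Given weights $w(u)$, it computes

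$$X_i=\sum_{u\in\mathcal S_i}w(u),\qquad C'_M=\frac1s\sum_{i=1}^sX_i .$$

Write $p_u=\mathbb P(u\in\mathcal S_i)$. A lower bound on these probabilities is all that we need.

**Lemma 3.1.** *Let $0<a\le2$, and suppose that $w(u)=1/p_u\le1+1/a$ for every $u\in\mathcal U$. Then for every $\varepsilon>0$,*

$$\mathbb P\big(|C'_M-C_M|\ge\varepsilon C_M\big)\le2e^{-s\,a\,h(\varepsilon)} .$$

*Proof.* The variables $Y_i=X_i/C_M$ are independent copies of $Y=Y_1$, which is the average of $\mathbf 1[u\in\mathcal S_1]/p_u$ over $u\in\mathcal U$. Hence

$$\mathbb E[Y]=1,\qquad 0\le aY\le a+1. \tag{3.1}$$

Let $x\ge0$. Since $1-x^2\le e^{-x^2}\le e^{-ax^2/2}$ and $x-x^2/2\le\ln(1+x)\le x$, we have

$$(1-x^2)\,e^{ax}\ \le\ (1+x)^a\ \le\ e^{ax}. \tag{3.2}$$

As $Y$ is bounded, we may differentiate under the expectation. In each of the next two lines, the first inequality uses (3.1) and the second uses (3.2):

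$$\frac{d}{dx}\mathbb E\big[(1+x)^{aY}\big]=a\,\mathbb E\big[Y(1+x)^{aY-1}\big]\le a(1+x)^a\le\frac{d}{dx}\,e^{ax}, \tag{3.3}$$

$$\frac{d}{dx}\mathbb E\big[(1+x)^{-aY}\big]=-a\,\mathbb E\big[Y(1+x)^{-aY-1}\big]\le\frac{-a}{(1+x)^{a+2}}\le\frac{-a(1-x^2)e^{ax}}{(1+x)^{2a+2}}=\frac{d}{dx}\,\frac{e^{ax}}{(1+x)^{2a}}. \tag{3.4}$$

All four functions being differentiated equal $1$ at $x=0$. Integrating over $[0,\varepsilon]$, and multiplying the second result by $(1+\varepsilon)^{2a}$, gives

$$\mathbb E\big[(1+\varepsilon)^{aW}\big]\le e^{a\varepsilon}\qquad\text{for both }W=Y\text{ and }W=2-Y. \tag{3.5}$$

For either choice, $W_i=Y_i$ or $W_i=2-Y_i$, Markov's inequality and independence yield

$$\mathbb P\Big(\sum_{i=1}^sW_i\ge s(1+\varepsilon)\Big)\le\frac{e^{sa\varepsilon}}{(1+\varepsilon)^{sa(1+\varepsilon)}}=e^{-s\,a\,h(\varepsilon)} .$$

These two events are $C'_M\ge(1+\varepsilon)C_M$ and $C'_M\le(1-\varepsilon)C_M$. ∎

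The gain over the usual Chernoff bound is visible in (3.3). After differentiation the exponent is $aY-1$, so it suffices that $aY\le a+1$. For $Y\le R$ this permits $a=1/(R-1)$, where the usual argument takes $a=1/R$.

### 3.2 PRESTO-A: Starts Drawn from an Interval

PRESTO-A draws $t_r$ uniformly from $I=[t_\ell-c\delta,\ t_{m-\ell}]$, whose length is $\Delta_{T,1}=t_{m-\ell}-t_\ell+c\delta$. The algorithm is thus defined when $m>\ell$ and $\Delta_{T,1}>0$. Its weights are

$$w(u)=\Delta_{T,1}/r_u,\qquad r_u=c\delta-(t^u_\ell-t^u_1).$$

This weight is wrong for a terminal instance, which may even lie outside every window (Section 4.1). If a terminal instance exists, we therefore count it exactly, by placing it in every $\mathcal S_i$ with weight $1$. This requires one inspection of the last $\ell$ edges and does not change $\Delta_{T,1}$. On all other inputs the algorithm is that of [12].

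We can now prove the main result.

**Theorem 3.1.** *Let $\varepsilon>0$ and $\eta\in(0,1)$. If $R\ge3/2$ and*

$$s\ \ge\ \Big(\frac{\Delta_{T,1}}{(c-1)\delta}-1\Big)\frac{1}{(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon}\,\ln\frac2\eta,$$

*then the output of PRESTO-A satisfies*

$$\mathbb P\big(|C'_M-C_M|\ge\varepsilon C_M\big)\le\eta .$$

*If $R<3/2$, the same holds with the factor $R-1$ replaced by $1/2$.*

*Proof.* A non-terminal instance $u$ is sampled exactly when $t_r\in[t^u_\ell-c\delta,\ t^u_1]$. This interval lies in $I$, because $t^u_\ell\ge t_\ell$ and $t^u_1\le t_{m-\ell}$. Its length is $r_u\ge(c-1)\delta$, so $w(u)=1/p_u\le R$. A terminal instance has $w(u)=p_u=1$. Now apply Lemma 3.1 with $1/a=\max\{R-1,\,1/2\}$. ∎

Note that $m\ge2\ell$ implies $R\ge c/(c-1)$. The condition $R\ge3/2$ then holds for every $c\le3$, which includes the whole range $c<2$ recommended in [12].

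### 3.3 PRESTO-E: Starts Drawn from the Timestamps

Let $t_{last}$ be the first timestamp that is at least $t_m-c\delta$. PRESTO-E draws $t_r$ uniformly from the timestamps $t_1,\dots,t_{last}$, whose number is denoted by $\Delta_{T,2}$. It sets $w(u)=1/p_u$, computing $p_u$ by counting the starts whose window contains $u$.

**Theorem 3.2.** *Let $\varepsilon>0$ and $\eta\in(0,1)$. If $s\ge\frac{\Delta_{T,2}-1}{h(\varepsilon)}\ln\frac2\eta$, then the output of PRESTO-E satisfies (2.1).*

*Proof.* Every instance $u$ lies in the window starting at $\min\{t^u_1,t_{last}\}$, so $1/p_u\le\Delta_{T,2}$. If $\Delta_{T,2}=1$, every iteration returns $C_M$. Otherwise apply Lemma 3.1 with $a=1/(\Delta_{T,2}-1)\le1$. ∎

## 4 Boundary Cases

In this section we show that both corrections in Section 3.2 are needed. Nothing here is used in the proofs above. The examples concern the algorithm as described in [12]; we have not examined its implementation.

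In both examples $M$ is the path $(x,y),(y,z)$, with $\delta=1$, $m=4$ and $t_2=2$. Thus $I=[2-c,2]$ and $R=c/(c-1)$, which takes every value above $1$ as $c$ varies.

### 4.1 Terminal Instances

Consider the network with edges

$$(v_1,v_2,1),\quad(v_3,v_4,2),\quad(v_5,v_6,c+3),\quad(v_6,v_7,c+4).$$

Its only instance is terminal, and every window ends by time $c+2$. The uncorrected algorithm returns $0$ for every $s$, while $C_M=1$.

### 4.2 Very Long Windows

Consider the network with edges

$$(v_1,v_2,1),\quad(v_2,v_3,2),\quad(v_4,v_5,3),\quad(v_6,v_7,4). \tag{4.1}$$

Its only instance is not terminal, and is sampled with probability $(c-1)/c$. Take $c=11$, $\varepsilon=1$ and $\eta=1/20$. The right side of (1.1) equals $\ln 40/(10(2\ln2-1))<0.96$, so $s=1$ is allowed. But one sample returns $0$ with probability $1/11>\eta$.

The error arises because [12, Theorem 3.3] states Bennett's inequality for both tails while bounding the variables only from above. The failure persists all the way up to our threshold, as the following result shows (the proof is in Supplement A).

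**Proposition 4.1.** *For every $R\in(1,3/2)$ there are $\varepsilon$, $\eta$ and $s$ satisfying (1.1) for which PRESTO-A, run on (4.1) with $c=R/(R-1)$, violates (2.1).*

For $R\le1$ there is nothing to prove: the proof of Theorem 3.1 gives $w(u)=p_u=1$ for every instance, so the output is exact.

## 5 Conclusions

We derived the sample size bounds of PRESTO-A and PRESTO-E from the mean and range of a single sample, using one differentiation per tail and Markov's inequality. For PRESTO-A the argument gives the published bound for all $R\ge3/2$, and this threshold cannot be lowered. The proof uses only independence and (3.1), so it applies to any bounded, nonnegative, unbiased estimator that is averaged over independent runs.

## References

[1] R. Arratia and P. Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. *Probab. Theory Related Fields*, 2015. arXiv:1306.0157.

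[2] G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.*, 57:33–45, 1962.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[5] S. Ghosh and L. Goldstein. Concentration of measures via size biased couplings. *Probab. Theory Related Fields*, 2011. arXiv:0906.3886.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[7] L. Leskelä and I. Välimaa. Sub-Poisson distributions: Concentration inequalities, optimal variance proxies, and closure properties. arXiv:2508.12103, 2025.

[8] P. Liu, A. R. Benson, and M. Charikar. Sampling methods for counting temporal motifs. *WSDM*, 2019.

[9] R. Motwani and P. Raghavan. *Randomized Algorithms*. Cambridge University Press, 1995.

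[10] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

[11] A. Paranjape, A. R. Benson, and J. Leskovec. Motifs in temporal networks. *WSDM*, 2017.

[12] I. Sarpe and F. Vandin. PRESTO: Simple and scalable sampling techniques for the rigorous approximation of temporal motif counts. *SDM*, 2021. Theorem numbers refer to arXiv:2101.07152.

[13] I. Sarpe and F. Vandin. odeN: Simultaneous approximation of multiple motif counts in large temporal networks. *CIKM*, 2021. arXiv:2108.08734.

[14] I. Sarpe, F. Vandin, and A. Gionis. Scalable temporal motif densest subnetwork discovery. arXiv:2406.10608, 2024.

[15] J. Wang, Y. Wang, W. Jiang, Y. Li, and K.-L. Tan. Efficient sampling algorithms for approximate temporal motif counting. *CIKM*, 2020.

## Supplementary material

### A Sharpness of the Threshold 3/2

We prove Proposition 4.1 with the standard lower bound on binomial probabilities from the method of types [4].

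*Proof.* Put $a=1/(R-1)>2$ and $p=1/R=a/(a+1)$. On the network (4.1) we have $C_M=1$ and $C'_M=N/(sp)$, where $N\sim\mathrm{Bin}(s,p)$. For $\varepsilon\in(0,1)$ let $q=(1-\varepsilon)p$ and

$$D=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=\frac{a\,h(-\varepsilon)+h(a\varepsilon)}{a+1}.$$

From $h(x)=x^2/2-x^3/6+O(x^4)$ we get

$$a\,h(\varepsilon)-D=\frac{a(a-2)}{6}\,\varepsilon^3+O(\varepsilon^4).$$

Since $a>2$, we can fix a small $\varepsilon$ such that $D<a\,h(\varepsilon)$ and $q$ is rational.

Whenever $sq$ is an integer, it is the most likely of the $s+1$ values of $\mathrm{Bin}(s,q)$. Hence

$$\mathbb P\big(|C'_M-1|\ge\varepsilon\big)\ \ge\ \mathbb P(N=sq)=e^{-sD}\,\mathbb P\big(\mathrm{Bin}(s,q)=sq\big)\ \ge\ \frac{e^{-sD}}{s+1}.$$

Set $\eta=2e^{-s\,a\,h(\varepsilon)}$, so that (1.1) holds with equality. For all sufficiently large such $s$ we have $\eta<e^{-sD}/(s+1)<1$, and (2.1) fails. ∎
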